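\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{\Lambda}}

\title{A Short Convergence Proof for Generalized Alternating\\
Anderson Acceleration in the Linear Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the residual bound of He and Leveque
for the method that repeats $t$ fixed-point steps followed by $s\geq1$
Anderson steps with window size $m$. The bound concerns linear problems whose
iteration matrix is diagonalizable, with eigenvalues in a real interval that
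excludes $0$ and $1$. The matrix need not be contractive. The proof compares
the optimal Anderson weights with one explicit set of weights, and never solves
the least-squares problem. It gives the original bound, with the same constant,
in the original range $m\leq t$. It needs no rank condition, and it also covers
$m>t$, with $t$ replacing $m$ in the constant. We then derive the associated
sufficient condition for convergence, and show by an example that its factor
$2$ cannot be omitted for symmetric matrices.
\end{abstract}

{\bf Keywords.} Alternating Anderson acceleration, Richardson iteration,
Chebyshev polynomials, convergence analysis

\vspace{3mm}

{\bf MSC codes.} 65F10, 65B05

\section{Introduction}

Anderson acceleration (AA) \cite{anderson} speeds up a fixed-point iteration by
mixing recent iterates, with weights that minimize the mixed residual. For
linear problems, AA with full history is closely related to GMRES
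\cite{walker}, and AA with a finite window converges whenever the iteration
matrix is a contraction \cite{toth}. The mixing need not be done at every step.
Periodic mixing was applied to the Jacobi iteration in \cite{pratapa}, and was
analyzed for the Richardson iteration in \cite{lupo} and for nonlinear problems
in \cite{feng}.

He and Leveque \cite{he} introduced the more general scheme
aAA($m$)[$s$]--FP[$t$], in which each period has $t$ fixed-point steps and then
$s$ Anderson steps with window size $m$. Their main convergence result
\cite[Theorem 4]{he} assumes that $m\leq t$ and that the iteration matrix is
diagonalizable, with eigenvalues in an interval that excludes $0$ and $1$. It
bounds the residual after any number of periods, with one Chebyshev factor for
each period. The proof extends the analysis of Yang, Townsend, and Appel\"o
\cite{yang} for symmetric matrices. It solves the normal equations, writes the
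update in multisecant form, factors the history matrices through a Krylov
matrix, and computes a projector. The projection is then converted into a
polynomial minimax problem. We know of no other written proof of this theorem.
One could also pass through GMRES, using an equivalence such as
\cite[Theorem 3.1]{feng}, which is proved under a rank hypothesis. However, the
usual GMRES estimate refers to the oldest residual in the window and has a
different constant, so a further comparison would be needed.

This note makes three contributions, all under the above spectral assumption.
\begin{itemize}
\item First, we prove \cite[Theorem 4]{he} by a single substitution in the
least-squares objective. Normal equations, Krylov matrices, projectors, GMRES,
and the minimax property of Chebyshev polynomials are not used.
\item Second, the same proof covers rank-deficient least-squares problems and
the range $m>t$, which is not treated in \cite{he}. The degree of the Chebyshev
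factor is $\min\{m,t\}$, and in general it cannot be replaced by $m$.
\item Third, we recover the general convergence condition in
\cite[Corollary 1]{he}, now for the whole sequence of iterates. We show that its
symmetric version needs a factor $2$ that is missing from the printed statement.
\end{itemize}

The ingredients are known. Lemma \ref{lem:residual} is the argument of Toth and
Kelley \cite[Theorem 2.1]{toth}, with the comparison weights left free. Taking
weights from a Chebyshev polynomial goes back to semi-iterative methods
\cite{golub}. Comparing optimal extrapolation weights with polynomial ones is
also standard; see Sidi and Shapira \cite{sidi} and Scieur, d'Aspremont, and
Bach \cite[Section 2]{scieur}. Lerman and Zhang \cite[Section 3]{lerman}
recently used such a comparison, without rank assumptions, for windowed AA
applied to contractions. The constant in the bound and the use of reciprocal
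eigenvalues come from \cite[Theorem 3.1]{yang}. Our simplification is to apply
the comparison to the window read backward from its newest residual, which
yields exactly this constant in one step.

Section \ref{sec:method} recalls the method, and Section \ref{sec:analysis}
contains the proofs. Section \ref{sec:example} works out an example, and Section
\ref{sec:conclusion} concludes.

\section{Generalized alternating Anderson acceleration}\label{sec:method}

Let $q:\mathbb{R}^n\to\mathbb{R}^n$ be a fixed-point map, with residual
$r(\bx)=q(\bx)-\bx$. We write $\br_k=r(\bx_k)$, and $\|\cdot\|$ denotes the
2-norm. Fix integers $s\geq1$ and $t\geq0$ and a window size
$m\in\{0,1,\ldots\}\cup\{\infty\}$. Put $p=s+t$ and $m_k=\min\{m,k\}$.

Starting from $\bx_0$, step $k=0,1,\ldots$ of aAA($m$)[$s$]--FP[$t$] computes
$\bx_{k+1}$ as follows. If $(k\bmod p)<t$, it is a \emph{fixed-point step},
$\bx_{k+1}=q(\bx_k)$. Otherwise it is an \emph{Anderson step},
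\begin{equation}\label{eq:AA}
\bx_{k+1}=\sum_{i=0}^{m_k}\alpha_i\,q(\bx_{k-i}),
\end{equation}
where the real weights $\alpha_i$ are any solution of
\begin{equation}\label{eq:LS}
\min_{\alpha_0+\cdots+\alpha_{m_k}=1}
\Big\|\sum_{i=0}^{m_k}\alpha_i\br_{k-i}\Big\|.
\end{equation}
This is \cite[Algorithm 3]{he}, whose unconstrained coefficients $\gamma_i$
correspond to $\alpha_0=1+\sum_i\gamma_i$ and $\alpha_i=-\gamma_i$ for $i\geq1$.
A solution of \eqref{eq:LS} always exists, and we do not assume that it is
unique.

\section{Convergence analysis for the linear case}\label{sec:analysis}

For a system $\bA\bx=\mathbf{b}$ with nonsingular
$\bA\in\mathbb{R}^{n\times n}$ and solution $\bx^*$, take the Richardson map
\[
q(\bx)=\bM\bx+\mathbf{b},\qquad \bM=\mathbf{I}-\bA.
\]
Then $\br_k=\bA(\bx^*-\bx_k)$. We begin with the effect of one step on the
residual.

\begin{lemma}\label{lem:residual}
If step $k$ is a fixed-point step, then $\br_{k+1}=\bM\br_k$. If it is an
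Anderson step, then
\begin{equation}\label{eq:compare}
\|\br_{k+1}\|\leq\|\bM\|\,\Big\|\sum_{i=0}^{d}c_i\br_{k-i}\Big\|
\end{equation}
for every $0\leq d\leq m_k$ and all real $c_0,\ldots,c_d$ with sum $1$. In both
cases,
\begin{equation}\label{eq:every}
\|\br_{k+1}\|\leq\|\bM\|\,\|\br_k\|.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the identity $r(q(\bx))=q(q(\bx))-q(\bx)=\bM r(\bx)$. Since
$r$ is affine and the $\alpha_i$ sum to $1$, applying $r$ to \eqref{eq:AA} gives
$\br_{k+1}=\bM\sum_i\alpha_i\br_{k-i}$. The $c_i$, padded with zeros, are
admissible in \eqref{eq:LS}, so \eqref{eq:compare} follows. The first claim and
the case $d=0$ give \eqref{eq:every}.
\end{proof}

For $\|\bM\|<1$, inequality \eqref{eq:every} already gives convergence, which is
\cite[Theorem 2]{he}. To go further, let $T_d$ be the Chebyshev polynomial of
degree $d$, defined by $T_d(\cos\phi)=\cos d\phi$. By this formula,
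$|T_d|\leq1$ on $[-1,1]$, and all $d$ zeros of $T_d$ lie in that interval. Set
\[
C(a,b,d)=\left|T_d\left(\frac{2ab-a-b}{b-a}\right)\right|^{-1},
\qquad \kappa_2(\bW)=\|\bW\|\,\|\bW^{-1}\|.
\]

\begin{theorem}\label{thm:step}
Let $\bM=\bW\bL\bW^{-1}$, where $\bL$ is diagonal with entries in an interval
$[a,b]$, $a<b$, that contains neither $0$ nor $1$. If step $k$ is an Anderson
step and the $d$ steps just before it are fixed-point steps, where
$0\leq d\leq m_k$, then
\begin{equation}\label{eq:step}
\|\br_{k+1}\|\leq C(a,b,d)\,\kappa_2(\bW)\,\|\bM\|\,\|\br_k\|.
\end{equation}
\end{theorem}

\begin{proof}
The interval $[1/b,1/a]$ contains the eigenvalues of $\bM^{-1}$ but not $1$, and
the affine function $\ell(z)=(2abz-a-b)/(b-a)$ maps it onto $[-1,1]$. Hence
$|\ell(1)|>1$, and we may define
\[
P(z)=\frac{T_d(\ell(z))}{T_d(\ell(1))}=\sum_{i=0}^{d}c_iz^i.
\]
Then $\sum_ic_i=P(1)=1$, and $|P|\leq C(a,b,d)$ on $[1/b,1/a]$. The fixed-point
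steps give $\br_{k-i}=\bM^{-i}\br_k$ for $0\leq i\leq d$, so
\[
\Big\|\sum_{i=0}^{d}c_i\br_{k-i}\Big\|
=\|\bW P(\bL^{-1})\bW^{-1}\br_k\|
\leq C(a,b,d)\,\kappa_2(\bW)\,\|\br_k\|.
\]
Now apply \eqref{eq:compare}.
\end{proof}

Every period contains such a step, and this gives the main result.

\begin{theorem}\label{thm:main}
Let $\bM=\bW\bL\bW^{-1}$, where $\bL$ is diagonal with entries in an interval
$[a,b]$, $a<b$, that contains neither $0$ nor $1$. Let $s\geq1$, $p=s+t$, and
$d=\min\{m,t\}$. For every $\bx_0$ and every $j\geq0$, the residuals of
aAA($m$)[$s$]--FP[$t$] satisfy
\begin{equation}\label{eq:main}
\|\br_{jp}\|\leq\big(C(a,b,d)\,\kappa_2(\bW)\big)^j\,\|\bM\|^{jp}\,\|\br_0\|.
\end{equation}
\end{theorem}

\begin{proof}
Among the steps $k=0,\ldots,jp-1$, the $j$ steps with $(k\bmod p)=t$ are
Anderson steps that directly follow $t\geq d$ fixed-point steps. Use
\eqref{eq:step} at these steps and \eqref{eq:every} at all the others.
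\end{proof}

For $m\leq t$ we have $d=m$, and \eqref{eq:main} is exactly
\cite[Theorem 4]{he}. Likewise, \eqref{eq:step} with $d=m$ gives the one-step
estimate \cite[Theorem 3]{he}. The proof in \cite{he} inverts the Gram matrix of
$m$ residual differences, which is singular, for instance, when $\bM$ has fewer
than $m$ distinct eigenvalues. Such cases need no separate treatment here.
Orthogonality was not used either. Thus, if \eqref{eq:LS} is posed in the 1-norm
or the $\infty$-norm, both theorems hold with all norms and the condition number
changed accordingly.

The proof of the main result is now complete. To turn it into an explicit
convergence condition, we record the standard closed form of the constant; compare
\cite[Lemma 2]{he}.

\begin{lemma}\label{lem:constant}
Suppose that $a<b$ and that $[a,b]$ contains neither $0$ nor $1$. Put
\[
\mu=\frac{a(1-b)}{b(1-a)},\qquad \theta=\frac{|\sqrt{\mu}-1|}{\sqrt{\mu}+1}.
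\]
Then $0<\theta<1$ and $C(a,b,d)=2\theta^d/(1+\theta^{2d})\leq2\theta^d$.
\end{lemma}

\begin{proof}
The assumptions give $\mu>0$ and $\mu\neq1$, so $0<\theta<1$. Moreover,
\[
\frac{\theta+\theta^{-1}}{2}=\frac{\mu+1}{|\mu-1|}
=\left|\frac{2ab-a-b}{b-a}\right|.
\]
The claim follows because $|T_d|$ is even and
$T_d\big((\theta+\theta^{-1})/2\big)=(\theta^d+\theta^{-d})/2$.
\end{proof}

\begin{corollary}\label{cor:convergence}
Under the assumptions of Theorem \ref{thm:main}, suppose that
$C(a,b,d)\kappa_2(\bW)\|\bM\|^{p}<1$. This holds in particular if
\begin{equation}\label{eq:sufficient}
2\kappa_2(\bW)\,\theta^d\,\|\bM\|^{p}<1.
\end{equation}
Then $\bx_k\to\bx^*$ for every $\bx_0$. If $\bM$ is symmetric and $a>1$, the
condition $2\theta^db^p<1$ is sufficient.
\end{corollary}

\begin{proof}
Condition \eqref{eq:sufficient} implies the first one by Lemma
\ref{lem:constant}. Theorem \ref{thm:main} then gives $\br_{jp}\to\mathbf{0}$,
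and \eqref{eq:every} gives $\|\br_{jp+i}\|\leq\|\bM\|^i\|\br_{jp}\|$ for
$0\leq i<p$. Hence $\bx^*-\bx_k=\bA^{-1}\br_k\to\mathbf{0}$. In the symmetric
case we may take $\bW$ orthogonal, and $\|\bM\|\leq b$.
\end{proof}

\section{A numerical example}\label{sec:example}

The following example, computed exactly, shows two limits of the preceding
results. It is an instance of the two-eigenvector dynamics of restarted AA(1)
described in \cite[Theorem 4.1 and Lemma 4.4]{krzysik}.

Let $\bM=\operatorname{diag}(4,6)$, $\bW=\mathbf{I}$, $[a,b]=[4,6]$, and
$m=s=t=1$. Choose $\bx_0$ so that $\br_0=(\sqrt{10},\pm3)^T$. Then
$\br_1=(4\sqrt{10},\pm18)^T$. The affine combination
\[
\tfrac{26}{21}\br_0-\tfrac{5}{21}\br_1=\tfrac17\,(2\sqrt{10},\mp4)^T
\]
is orthogonal to $\br_1-\br_0=(3\sqrt{10},\pm15)^T$, so it attains the minimum
in \eqref{eq:LS}. Multiplying it by $\bM$ gives
\[
\br_2=\tfrac87\,(\sqrt{10},\mp3)^T.
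\]
The computation repeats in every period. Therefore
$\|\br_{2j}\|=(8/7)^j\|\br_0\|$, and the method diverges.

First, here $\mu=10/9$ and $\theta=(\sqrt{10}+3)^{-2}<1/36$, so
$\theta^mb^{t+s}<1$. This is the condition printed for symmetric matrices in
\cite[Corollary 1]{he}, which is therefore not sufficient. The missing factor
$2$ appears to be a misprint, since it is present in the general condition of
that corollary and in the discussion after it. The main theorem of \cite{he} is
not affected.

Second, keep $s=t=1$ and increase the window to $m=2$. The residual $\br_2$ does
not change, because only $\br_0$ and $\br_1$ are available at step $1$. However,
\[
C(4,6,2)\,\|\bM\|^2=\frac{36}{T_2(19)}=\frac{36}{721}<\frac87.
\]
Thus \eqref{eq:main} can fail for $m>t$ if $d=\min\{m,t\}$ is replaced by $m$.

\section{Conclusion}\label{sec:conclusion}

For a diagonalizable iteration matrix with eigenvalues in an interval that
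excludes $0$ and $1$, the residual bound for aAA($m$)[$s$]--FP[$t$] follows from
two choices of comparison weights. Chebyshev coefficients are used at the first
Anderson step of each period, and all the weight is placed on the newest residual
at the other steps. This recovers the theorem of He and Leveque for $m\leq t$ and
extends it, with degree $t$, to $m>t$. Like the original bound, it does not
quantify any additional gain from the remaining $s-1$ Anderson steps of a period.

\begin{thebibliography}{99}

\bibitem{anderson}
D.~G. Anderson. Iterative procedures for nonlinear integral equations.
\emph{J. ACM}, 12:547--560, 1965.

\bibitem{feng}
X.~Feng, M.~P. Laiu, and T.~Strohmer. Convergence analysis of the alternating
Anderson--Picard method for nonlinear fixed-point problems. arXiv:2407.10472,
2024.

\bibitem{golub}
G.~H. Golub and R.~S. Varga. Chebyshev semi-iterative methods, successive
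overrelaxation iterative methods, and second order Richardson iterative methods,
Part I. \emph{Numer. Math.}, 3:147--156, 1961.

\bibitem{he}
Y.~He and S.~Leveque. A generalized alternating Anderson acceleration method.
arXiv:2508.10158, 2025.

\bibitem{krzysik}
O.~A. Krzysik, H.~De Sterck, and A.~Smith. Asymptotic convergence of restarted
Anderson acceleration for certain normal linear systems. arXiv:2312.04776, 2023.

\bibitem{lerman}
G.~Lerman and T.~Zhang. When windowed Anderson acceleration converges faster.
arXiv:2610.30073, 2026.

\bibitem{lupo}
M.~Lupo Pasini. Convergence analysis of Anderson-type acceleration of
Richardson's iteration. \emph{Numer. Linear Algebra Appl.}, 26(4):e2241, 2019.

\bibitem{pratapa}
P.~P. Pratapa, P.~Suryanarayana, and J.~E. Pask. Anderson acceleration of the
Jacobi iterative method: An efficient alternative to Krylov methods for large,
sparse linear systems. \emph{J. Comput. Phys.}, 306:43--54, 2016.

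\bibitem{scieur}
D.~Scieur, A.~d'Aspremont, and F.~Bach. Regularized nonlinear acceleration.
arXiv:1606.04133, 2016.

\bibitem{sidi}
A.~Sidi and Y.~Shapira. Upper bounds for convergence rates of acceleration
methods with initial iterations. \emph{Numer. Algorithms}, 18:113--132, 1998.

\bibitem{toth}
A.~Toth and C.~T. Kelley. Convergence analysis for Anderson acceleration.
\emph{SIAM J. Numer. Anal.}, 53:805--819, 2015.

\bibitem{walker}
H.~F. Walker and P.~Ni. Anderson acceleration for fixed-point iterations.
\emph{SIAM J. Numer. Anal.}, 49:1715--1735, 2011.

\bibitem{yang}
Y.~Yang, A.~Townsend, and D.~Appel\"o. Anderson acceleration based on the
$\mathcal{H}^{-s}$ Sobolev norm for contractive and noncontractive fixed-point
operators. arXiv:2002.03694, 2020.

\end{thebibliography}

\end{document}
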